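# Minimum Cut Clustering Without Seeds: Finding All Tangles of a Given Order in a Weighted Planar Graph in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustering with a Gomory–Hu tree uses only minimum cuts between single vertices. It cannot find a boundary whose capacity exceeds the largest weighted degree, and it tends to cut off tiny clusters. Tangles describe regions without seed vertices and do not have this limitation. We show that they can be computed exactly in planar graphs. Given an $n$-vertex planar graph with nonnegative integer capacities and any threshold $\tau$, a Monte Carlo algorithm finds all tangles of order $\tau$ of the cut function in $\tilde O(n^{3/2})$ arithmetic operations. The tangles are returned as nodes of a tree that displays a minimum cut between every two of them. Pruning this tree gives nested clusterings, each minimizing the largest cut needed to divide the tangles into the given number of groups. The method rests on new theorems for condensing subgraphs without changing which tangles exist. It also decides whether a weighted planar graph has carving width below $\tau$, improving the quadratic bound of Seymour and Thomas.**

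***Index Terms*—Carving width, clustering, equivalent tree, image segmentation, planar graph, subgraph condensation, tangle.**

## I. Introduction

CLUSTERING by minimum cuts represents the data by a graph whose arc capacities measure similarity. Wu and Leahy [1] showed that removing the lightest arcs of a Gomory–Hu tree [2] gives partitions that are globally optimal and nested. In an image, the resulting clusters are bounded by closed contours. They made the method practical by condensing subgraphs and retaining only the cuts below a threshold.

The method has a basic limitation. Each cut it uses is a minimum cut between two pixels, so it costs no more than isolating one of them. A long boundary accumulates more capacity than this, even if it is far cheaper per unit length than any other curve. Wu and Leahy noted both the penalty on long boundaries and the many tiny clusters, and proposed size constraints and merging as remedies. Shi and Malik [3] normalized the cut value, which makes exact optimization NP-hard.

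Another remedy is to keep the cut value and change what is separated. A large coherent region lies mostly on one side of every cheap cut, although no single pixel of it always lies on that side. Such a consistent choice of sides is a *tangle* in the sense of Robertson and Seymour [4]. Diestel and Whittle [5] proposed tangles as a definition of image regions. Tangles can be separated by nested minimum cuts, in a way that extends the Gomory–Hu theorem [4], [6].

The difficulty is computational. The algorithms of Grohe and Schweitzer [7] are polynomial for each fixed order, whereas the relevant order in an image grows with the resolution. Klepper *et al.* [8] restrict attention to a preselected family of cuts. For weighted planar graphs, the ratcatcher algorithm of Seymour and Thomas [9] decides in $O(n^2)$ operations whether *some* tangle of a given order exists. Near-linear planar algorithms are known for approximating the related branchwidth parameter [10] and for the ordinary Gomory–Hu tree [11].

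In this paper we find all tangles of a given order, with minimum cuts between them, in less time than the ratcatcher needs to detect one. Definitions are given in Section II-A. The notation $\tilde O$ hides powers of $\log n$.

**Theorem 1:** Let $G$ be a simple planar graph with $n\ge4$ vertices and integer capacities in $[0,U]$, and let $\tau$ be a positive integer. A randomized algorithm computes a tree with $O(n)$ nodes, an assignment of the vertices of $G$ to its nodes, and a set of marked nodes. With probability at least $1-1/n$, the following statements hold.

1. Each link of the tree induces a cut of $G$ of value less than $\tau$.
2. The marked nodes correspond bijectively to the tangles of order $\tau$. Each tangle orients every link toward its node.
3. The lightest link between two marked nodes induces a minimum cut among all cuts distinguishing their tangles.

The algorithm uses $\tilde O(n^{3/2})$ operations on integers of $O(\log(nU))$ bits.

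Several ingredients come from earlier work. Describing tangles on a surface by short closed curves goes back to [12], and our pointers are a form of the antipodalities of [9]. The nesting of isometric cycles and their generation from separators were used for minimum cycle bases in [13], [14]. Double covers were used to find shortest nontrivial cycles in [22]. To our knowledge, three steps are new: locating every tangle in the tree of isometric cycles, the condensation theorem that treats all candidates together, and the subquadratic test of one candidate.

Section II develops the equivalent tree and the clustering algorithm. Section III proves the condensation theorems and reduces Theorem 1 to two subroutines. Section IV supplies these subroutines.

## II. Formulation

### A. Review of Cuts, Tangles, and Duality

We call the vertices of $G=(V,\mathcal A)$ *pixels*. For $X\subseteq V$, let $\delta X$ be the set of arcs leaving $X$, and let $c(X)$ be its capacity. We use the standard inequalities

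$$c(X\cap Y)+c(X\cup Y)\le c(X)+c(Y),\qquad c(X\setminus Y)+c(Y\setminus X)\le c(X)+c(Y).\tag{1}$$

A cut is *short* if its value is less than $\tau$.

*Definition:* A *pretangle* of order $\tau$ declares one side of every short cut *big* and the other *small*, so that any three big sides have a common pixel. It is a *tangle* if no big side is a single pixel. A cut *distinguishes* two pretangles if they orient it differently.

Every pixel defines a *principal* pretangle, whose big sides are those containing it. Two pixels define the same one exactly when the maximum flow between them is at least $\tau$. Thus the principal pretangles are the clusters of [1] at threshold $\tau$.

We first normalize the input. We may assume that $\tau$ is at most the total capacity plus one. Triangulate $G$ with arcs of capacity zero. Replace each capacity $c_e$ by $Mc_e+\rho_e$ and $\tau$ by $M\tau$. Here the $\rho_e$ are independent and uniform in $\{1,\dots,n^6\}$, and $M=4n^7$. This preserves the set of short cuts and every strict inequality between cut values.

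Let $H$ be the planar dual, with capacities read as edge lengths. Its faces are the pixels. By the isolation lemma [15], with probability at least $1-n^{-2}$ any two vertices of $H$ are joined by a unique shortest path, their *geodesic*. Henceforth we assume only that $H$ is simple, 2-connected and of maximum degree three, with positive integer lengths and unique geodesics. We write $|W|$ for length and $d$ for distance.

The cuts of $G$ are the unions of vertex-disjoint cycles of $H$, and we add them modulo 2. A closed walk is *short* if its length is less than $\tau$. It represents the cut formed by the edges that it uses an odd number of times.

Fix an outer face $f_\infty$. The *inside* of a cut $Z$ is the side without $f_\infty$. Put $\langle f,Z\rangle=1$ if the face $f$ is inside $Z$, and $0$ otherwise. This is linear in $Z$ modulo 2. Encode a pretangle $\varphi$ by setting $\varphi(Z)=1$ if the inside is big, and $0$ otherwise. A face *agrees* with $\varphi$ on $Z$ if it lies on the big side. Since some face agrees with $\varphi$ on any three short cuts,

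$$\varphi(Z+Z')=\varphi(Z)+\varphi(Z')\quad\text{whenever }Z,\ Z',\ Z+Z'\text{ are short}.\tag{2}$$

A *theta* consists of three internally disjoint paths with common ends. It is short if its three cycles are short. A cycle is *isometric* if it contains the geodesic between any two of its vertices. A subgraph with the same property is *convex*.

Every other cycle has a *shortcut*: a geodesic that meets the cycle only at its two ends. By uniqueness of geodesics, a shortcut is shorter than both paths of the cycle between its ends. It therefore expresses the cycle as a sum of two shorter cycles.

### B. From Cuts to Closed Contours

**Lemma 1:** An orientation $\varphi$ of the short cycles extends to a pretangle if and only if both of the following hold. The extension is then unique.

- (P) Any two big sides intersect.
- (Θ) For each short theta, some face agrees with $\varphi$ on its three cycles.

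*Proof:* Necessity is immediate, and uniqueness follows from (2). For sufficiency, extend $\varphi$ to each short cut $Z$ by summing over its cycles. These disjoint cycles divide the sphere into regions arranged in a tree. By (P) and the Helly property of subtrees, some face $f_Z$ agrees with $\varphi$ on all of them. It then agrees on every cut contained in $Z$.

Suppose first that two big sides $X,Y$ are disjoint. Replacing $X$ by its component containing $f_{\delta X}$, and similarly for $Y$, we may assume both are connected. Let $X'$ be the complement of the component of $G-X$ containing $Y$, and define $Y'$ symmetrically. Then $\delta X'$ is a cycle contained in $\delta X$, and $X'$ is big. The same holds for $Y'$. Since $X'$ is connected, contains $X$ and misses $Y$, it also misses $Y'$. This contradicts (P). Consequently, a subset of a small set is small whenever its cut is short.

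Now suppose that three small sets cover $V$. By the second inequality in (1), we can shrink them to a partition $X_1,X_2,X_3$ into small sets. Choose such a partition with the least total capacity between its parts.

If two parts, say $X_1$ and $X_3$, are not adjacent, then all three cuts lie in $\delta X_2$. The part containing $f_{\delta X_2}$ is then big, a contradiction. So the parts are pairwise adjacent. If all are connected, their boundaries form a theta violating (Θ).

We may therefore assume that $X_1$ splits into nonempty sets $Y,Y'$ with no arc between them. Write $c(\cdot,\cdot)$ for the capacity between two sets. Name $X_2,X_3$ so that $c(Y,X_2)\ge c(Y,X_3)$. If $c(Y',X_3)=0$, exchange $Y$ and $Y'$, which preserves this inequality. We now have $c(Y',X_3)>0$, and $c(Y,X_2)>0$ because $G$ is connected.

The sets $Y,Y'$ are small, and $c(X_2\cup Y)\le c(X_2)<\tau$. Hence one of
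$$(Y',\ X_2\cup Y,\ X_3),\qquad (Y,\ X_2,\ X_3\cup Y')$$
is a partition into small sets with less total capacity. This is a contradiction. □

**Lemma 2:** Let $J$ be a convex subgraph of $H$. Suppose two orientations of the cuts in $J$ of value less than $\lambda$ are additive as in (2) and coincide on isometric cycles. Then they are equal.

*Proof:* For cycles, use a shortcut and induction on length. For other cuts, sum over their cycles. □

Let $T$ be a shortest path tree rooted at $z$ in a connected subgraph $J$. The *loop* $L(e)$ of an edge $e=uv$ of $J$ follows $T$ from $z$ to $u$, crosses $e$, and returns along $T$. The edges outside $T$ form a tree on the faces of $J$, the *cotree*. A loop separates two faces exactly when its edge lies on the cotree path between them.

**Lemma 3:** Let $\varphi$ be a pretangle.

(a) A closed walk $W$ through $z$ in $J$ is the sum of the loops of its edges, and none of these loops is longer than $W$. If $W$ is short, then $\varphi(W)$ is the sum of their values.

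(b) For every vertex $z$, some face agrees with $\varphi$ on all short closed walks through $z$.

We call such a face a *pointer* for $z$.

*Proof:* Write $W=v_0\cdots v_k$ with $v_0=v_k=z$. Let $W_i$ follow $T$ to $v_i$ and then continue along $W$. Neither $W_i$ nor $L(v_iv_{i+1})$ is longer than $W$, and $W_i+W_{i+1}=L(v_iv_{i+1})$. Summing and using (2) proves (a).

For (b), take $J=H$. The big sides of the short loops are pairwise intersecting subtrees of the cotree. They have a common face, which is a pointer by (a). □

### C. The Clustering Algorithm and Its Properties

Two distinct isometric cycles both contain the geodesic between any two common vertices. Their intersection is therefore empty or a path, so they do not cross. Hence their insides form a laminar family, with at most $2n-3$ members.

Let $\mathcal T$ be the inclusion tree of the short isometric cycles, with an added root. Its *links* are these cycles. Assign each pixel to the node of the smallest cycle enclosing it, or to the root if there is none. Each link then induces the cut of its cycle. Some nodes may receive no pixel.

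An orientation *agrees with a node* $t$ if it directs every link toward $t$. We call $t$ *realized* if a pretangle agrees with it.

**Theorem 2:** Every pretangle agrees with exactly one node of $\mathcal T$, and distinct pretangles agree with distinct nodes. A shortest link between their nodes is a minimum cut distinguishing them.

*Proof:* The big sides of the links correspond to pairwise intersecting subtrees of $\mathcal T$. These have a common node, which is unique because any two nodes are separated by a link.

If a short cut $Z$ distinguishes two pretangles, then by Lemma 2 so does an isometric cycle no longer than $Z$. The isometric cycles distinguishing them are exactly the links between their nodes. □

In particular, one family of at most $2n-3$ contours supplies minimum distinguishing cuts at every threshold. The main task is to decide which nodes are realized. The next lemma simplifies it.

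**Lemma 4:** An orientation of the short cycles that satisfies (Θ) and agrees with a node extends to a pretangle.

*Proof:* By Lemma 1 it suffices to prove (P). Suppose that $C,C'$ have disjoint big sides $D,D'$, and choose them with least total length.

No shortcut of $C$ runs through the disc $D$. Otherwise (Θ) would make one of the two parts of $D$ big, and this part has a shorter boundary. The same holds for $C'$ and $D'$.

The cycles are not both isometric, because the sides of two links facing a common node share a pixel. So assume that $C$ has a shortcut $Q$, necessarily outside $D$. If $Q$ entered the interior of $D'$, it would contain a shortcut of $C'$ through $D'$. Thus $D'$ lies in one of the two discs into which $Q$ divides the complement of $D$. By (Θ) that disc is small. Its boundary is shorter than $C$ and can replace $C$, a contradiction. □

*Basic Clustering Algorithm:*

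Step 1) Construct $\mathcal T$ and mark its realized nodes.

Step 2) Unmark the node of each pixel $v$ with $c(\{v\})<\tau$.

Step 3) Scan the links in order of increasing length. Delete a link if both resulting components contain a marked node. Stop at $K$ components.

If $\{v\}$ is big, every big side contains $v$. So Step 2 removes exactly the pretangles that are not tangles.

**Corollary 1:** Suppose there are at least $K\ge2$ tangles of order $\tau$. Among all families of short cuts that divide them into at least $K$ classes, the cuts deleted in Step 3 minimize the largest value. These solutions are nested as $K$ varies. Both sides of every deleted cut contain at least $\tau/\Delta$ pixels, where $\Delta=\max_v c(\{v\})$.

*Proof:* Let $\kappa$ be the length of the last deleted link. Just before its deletion there are $K-1$ components. Two marked nodes in one component have no link shorter than $\kappa$ between them, since it would have been deleted. By Theorem 2, all cuts cheaper than $\kappa$ together produce at most $K-1$ classes. Nesting is clear.

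If $|X|<\tau/\Delta$, every subset of $X$ has a short cut. Singletons are small in a tangle, and a union of two small sets is small when its cut is short. By induction $X$ is small. But each side of a deleted cut is big for some tangle. □

The size bound concerns the sides of each cut. A cluster bounded by several cuts satisfies it if their values sum to less than $\tau$, since the cluster is then itself a big side. Otherwise the cluster may be smaller, or even empty.

### D. A Clustering Example

Join two $w\times w$ grids side by side, with $w\ge1000$. Give the $w$ arcs across the middle arbitrary capacities in $[1/200,1/100]$, and all other arcs arbitrary capacities in $[1/2,1]$. Rational capacities can be scaled to integers.

Every minimum cut between two pixels has value at most 4, and hence at most 800 arcs. Such a cut removes a number of pixels bounded independently of $w$. The middle cut has value at least 5 and occurs in no Gomory–Hu tree.

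Now take $\tau=w/6$. In each square, a short cut leaves more than $2w/3$ rows and more than $2w/3$ columns intact. The intact lines all lie on one side. Choosing this side defines a tangle for each square, and the middle cut distinguishes the two.

Let $\delta X$ be any cut of value at most $w/100$ that distinguishes two tangles. In one square, let $Y$ be the set of pixels on the side opposite the intact lines. Then $c(Y)\le w/50$, and $Y$ meets at most $w/50$ columns. Every initial segment of $Y$ in row order has cut value at most $w/25+1<\tau$. Hence $Y$ is small in every tangle.

The big sides of $\delta X$, $\delta Y$ and $\delta(X\triangle Y)$ share a pixel outside $Y$. So $X$ is big exactly when $X\triangle Y$ is. Correcting both squares in this way gives a cut that splits neither square and still distinguishes the two tangles. Thus $\delta X$ puts the intact columns of the two squares on opposite sides, and cuts every full row.

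The middle arc is the unique cheapest arc of each row. For $K=2$ the algorithm therefore returns exactly the two squares.

## III. Hierarchical Implementation

Section IV proves the following result.

**Theorem 3:** If $H$ has $n$ faces and $O(n)$ vertices, then $\mathcal T$ can be constructed in $\tilde O(n^{3/2})$ operations. Whether one given node is realized can be decided within the same bound. Both procedures are correct with high probability.

Testing each node separately would cost $\tilde O(n^{5/2})$. We remove the extra factor by condensation.

### A. Condensation Theorems

Let $E$ be one side of a link $Z$, and let $G/E$ be obtained by condensing $E$ to one pixel. Its dual is $H$ with the interior of the disc $E$ erased. This subgraph is convex because $Z$ is isometric. The tree of $G/E$ is therefore $\mathcal T$ with the $E$ side replaced by one leaf.

Every pretangle of $G$ restricts to $G/E$. We need conditions under which a pretangle of $G/E$ extends to $G$. The first uses the uncrossing argument of [2], with a pretangle in place of a seed.

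**Theorem 4:** Let $Z$ be a link with sides $D$ and $E$. Suppose a node $s$ on the $E$ side is realized in $G$, and no link between $s$ and $Z$ is shorter than $Z$. Then every node $t$ on the $D$ side that is realized in $G/E$ is realized in $G$.

*Proof:* Let $\sigma$ realize $s$ in $G$, and let $\psi$ realize $t$ in $G/E$. On links of the $E$ side shorter than $Z$, the pretangle $\sigma$ agrees with any pixel of $D$. Apply Lemma 2 to the dual of $G/D$. It shows that every $Y\subseteq E$ with $c(Y)<c(E)$ is $\sigma$-small.

Let $X$ be $\sigma$-big. If $c(X\cap E)<c(E)$, the $\sigma$-small sets $V\setminus X$, $D$ and $X\cap E$ would cover $V$. Hence $c(X\cap E)\ge c(E)$, and (1) gives $c(X\cup E)\le c(X)$.

Thus moving all of $E$ to the $\sigma$-big side of a short cut gives a short cut of $G/E$. Orient the original cut as $\psi$ orients the modified one. Any three modified big sides share a pixel of $G/E$. If this pixel lies in $D$, it also lies in the three original sides. If it is the condensed pixel, the three original sides are $\sigma$-big and again intersect. So the orientation is a pretangle.

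The link $Z$ and the links on the $D$ side are unchanged by the modification. For any other link, the side facing $t$ becomes $D$ or $V$, both of which are $\psi$-big. The pretangle therefore agrees with $t$. □

The second condition rests on the fact that an unrealized node has an obstruction of restricted shape.

**Lemma 5:** If $t$ is not realized, there is a short cycle $C$ with the following properties.

(a) $C$ does not contain three edge-disjoint paths, none of which is a geodesic.

(b) Let $F$ be a side of a link such that $C$ lies in the dual of $G/F$. Then no pretangle of $G/F$ orients all its short isometric cycles as $t$ does.

*Proof:* Increase the lengths by tiny amounts so that distinct edge sets have distinct lengths. This changes neither the geodesics nor the short cuts. Define $\varphi$ on the short cycles in order of length. Orient an isometric cycle toward $t$. For any other cycle, choose a shortcut and add the values of the two shorter cycles.

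By Lemma 4, some short theta violates (Θ). Choose one whose longest cycle $C$ is as short as possible, and call its other cycles $C',C''$. Since both are shorter than $C$, the cycle $C$ is not isometric.

By Lemma 4 again, the values on cycles shorter than $C$ define a pretangle of order $|C|$. Some face agrees with it on $C'$ and $C''$. The violation therefore means that $\varphi(C)\ne\varphi(C')+\varphi(C'')$.

Choose pointers $A(z)$ for this pretangle, and put $a(z)=\langle A(z),C\rangle$ for $z\in C$. Let $x$ be a branch vertex of the theta, and let $x'$ be an end of the shortcut used to define $\varphi(C)$. Then

$$a(x)=\varphi(C')+\varphi(C'')\ne\varphi(C)=a(x').\tag{3}$$

To prove (a), suppose that $Q_1,Q_2,Q_3$ are such paths. Let $W_i$ be obtained from $C$ by replacing $Q_i$ with the geodesic between its ends. Let $W_{ij}$ be obtained by replacing both $Q_i$ and $Q_j$. These walks are shorter than $C$, and $C=W_i+W_j+W_{ij}$. Hence
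$$a(z)=\varphi(W_i)+\varphi(W_j)+\varphi(W_{ij})$$
for every $z\in C$ that is interior to neither $Q_i$ nor $Q_j$. The three sets of such vertices cover $C$ and all contain the ends of $Q_1$. So $a$ is constant, contrary to (3).

To prove (b), suppose that $\psi$ is such a pretangle. By Lemma 2, it equals $\varphi$ on all cuts of $G/F$ shorter than $C$. The geodesic between the two branch vertices lies in the convex dual of $G/F$. It expresses $C$ as a sum of two shorter closed walks through $x$. Hence $\psi(C)=a(x)$. The shortcut at $x'$ likewise gives $\psi(C)=a(x')$, contrary to (3). □

**Theorem 5:** Let three distinct links meet at a node $u$, and let $D,F_1,F_2$ be their sides away from $u$. If a node $t$ on the $D$ side is realized in both $G/F_1$ and $G/F_2$, then it is realized in $G$.

*Proof:* Suppose not, and take $C$ from Lemma 5. By part (b), $C$ enters the interiors of both $F_1$ and $F_2$. The principal pretangle of the condensed pixel in $G/D$ orients all its links as $t$ does. Hence $C$ also enters the interior of $D$.

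These three open discs are disjoint. In each, $C$ has a subpath through the interior with distinct ends on the bounding cycle. The bounding cycles are isometric, so none of these subpaths is a geodesic. This contradicts part (a). □

### B. The Recursive Algorithm

*Algorithm for Marking the Realized Nodes:*

Step 1) Solve instances of bounded size directly. Otherwise construct $\mathcal T$. Choose a node $r$ such that every component of $\mathcal T-r$, called a *branch*, holds at most half of the pixels. Test $r$ and mark it if it is realized.

Step 2) For each branch, condense all pixels outside it and recurse. Mark the nodes of the branch that are realized in the condensed graph.

Step 3) Select two longest links at $r$, or all of them if there are fewer than two. Extend each to a path away from $r$, always taking a longest available link.

Step 4) Among the marked nodes other than $r$ on each path, use binary search and Theorem 3 to find the first that is realized in $G$. Unmark those preceding it, or all of them if none is realized.

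*Proof of Theorem 1:* A branch node left unmarked in Step 2 is not realized in $G$, because pretangles restrict to condensed graphs.

Let $t$ be marked in Step 2 and lie on neither path. Let $u$ be the last node of these paths on the way from $r$ to $t$, and let $Z$ be the next link toward $t$. Write $E$ for the side of $Z$ containing $u$. By restriction, $t$ is realized in $G/E$.

Suppose another link at $u$ is at least as long as $Z$, and let $F$ be its side away from $u$. In $G/F$, the new leaf is realized by a principal pretangle. Theorem 4, applied in $G/F$, shows that $t$ is realized there.

If $u=r$, both selected links have this property. If $u\ne r$, the next link of the selected path has it. In that case $t$ is also realized, by restriction from Step 2, after condensing the far side of the link from $u$ toward $r$. In both cases Theorem 5 shows that $t$ is realized in $G$.

Next let $s,t\ne r$ be marked nodes on one path, with $s$ nearer to $r$. If $s$ is realized in $G$, apply Theorem 4 to a shortest link between them. It shows that $t$ is realized too. The unrealized marked nodes thus form an initial segment, so Step 4 is correct. The three statements of the theorem now follow from Theorem 2 and Step 2 of the basic algorithm.

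For the cost, suppress vertices of degree two in each condensed dual, keeping just enough to leave it simple. This does not affect which cycles are isometric, and makes its size linear in its number of faces.

An instance with $m\ge3$ pixels produces instances with $m_i\le m/2+1$ pixels, where $\sum_i(m_i-2)\le m-2$. They can all be formed in linear time. Hence the recursion has $O(\log n)$ levels, each of total size $O(n)$. Each instance needs one tree construction and $O(\log n)$ tests. The total is $\tilde O(n^{3/2})$. Sampling in all instances uses the original value of $\log n$, so a union bound controls the error. □

A *carving* of $G$ is a tree of maximum degree three whose leaves are the pixels. Its width is the largest value of a cut induced by one of its links. The *carving width* is the least such width. It equals the largest order of a tangle [4], [16]. Theorem 1 and binary search therefore give the following result.

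**Corollary 2:** For a planar graph as in Theorem 1, whether the carving width is less than $\tau$ can be decided in $\tilde O(n^{3/2})$ operations. The exact width can be computed in $\tilde O(n^{3/2})\cdot\log^{O(1)}(U+2)$ operations. Both answers are correct with high probability.

## IV. Constructing the Tree and Testing a Node

### A. Queries on Closed Walks

Triangulate $H$ by adding edges longer than both $\tau$ and the total length of $H$. Call the result $H^+$. Geodesics and short walks are unchanged. We let each face of $H^+$ stand for the pixel containing it. We use three known tools.

**Decomposition [17].** In near-linear time, $H^+$ can be decomposed into a binary tree of subgraphs, called *pieces*. The depth is $O(\log n)$, the total size is $\tilde O(n)$, and leaves have constant size. The children of a piece $P$ cover its edges and divide its original faces between them. They share a set $S(P)$ of $O(\sqrt{|P|})$ vertices, where $|P|$ denotes size. For a leaf put $S(P)=V(P)$.

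Let $\partial P$ consist of the vertices of $P$ that lie in $S(Q)$ for a proper ancestor $Q$. Apart from its original faces, $P$ has $O(1)$ faces, called *holes*, and $\partial P$ lies on them.

**Distance oracle [18].** A weighted undirected planar graph can be preprocessed in $\tilde O(n^{4/3})$ time to answer exact distance queries in $\tilde O(1)$ time.

**Dense distance graphs [19]–[21].** A plane graph of size $m$ with $k$ terminals on $O(1)$ faces can be preprocessed in $\tilde O(km)$ time with the following effect. In any union of such graphs glued at terminals, the distance between two terminals can be computed in time near-linear in the total number of terminals.

For a vertex $b$, let $P(b)$ be the highest piece with $b\in S(P(b))$. Call its depth the *level* of $b$. Let $H_b$ be the component of $H\cap P(b)$ containing $b$, and let $T_b$ be a shortest path tree of $H_b$ rooted at $b$.

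If $b$ has least level on a walk in $H$, then the walk avoids $\partial P(b)$ and so lies in $H_b$. We also have

$$|\partial P|=\tilde O(\sqrt n),\qquad \sum_b|P(b)|=\tilde O(n^{3/2}),\qquad \sum_b|\partial P(b)|=\tilde O(n).\tag{4}$$

The first two bounds are immediate. For the third, the pieces containing a vertex $v$ branch only at pieces $Q$ with $v\in S(Q)$. The pieces with $v\in\partial P$ are therefore covered by downward paths, two starting just below each such $Q$. Along such a path, the sizes $|S(P)|$ sum to $\tilde O(\sqrt{|Q|})$. Thus
$$\sum_P|S(P)|\,|\partial P|=\tilde O\Big(\sum_Q|S(Q)|\sqrt{|Q|}\Big)=\tilde O(n).$$

Call a closed walk *elementary* if it consists of $O(1)$ edges, geodesics, and paths in the trees $T_b$.

**Lemma 6:** After $\tilde O(n^{3/2})$ preprocessing, the following queries are answered correctly with high probability.

(a) Given an elementary walk $W$ and a face $f$, find $|W|$, a vertex of least level on $W$, and $\langle f,W\rangle$, in $\tilde O(1)$ time.

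(b) Given faces $f,g$ and a vertex or edge, find the least length of a closed walk through it that separates $f$ from $g$, in $\tilde O(\sqrt n)$ time.

*Proof:* Fix a spanning tree $\Gamma$ of the dual of $H^+$, rooted at $f_\infty$. Let $\chi_f(e)=1$ if $e$ is dual to an edge on the path from the root to $f$, and $0$ otherwise. For a closed walk, $\langle f,W\rangle$ is the sum of $\chi_f$ along $W$.

For any rooted tree $T$ in $H^+$, these sums along paths of $T$ can be queried in $\tilde O(1)$ time after preprocessing near-linear in the size of $T$. Indeed, each edge gives a rectangle: the product of its descendant intervals in the preorders of $T$ and $\Gamma$. The sum along the path to $v$ is the parity of the number of rectangles containing $(v,f)$. Lengths and least levels on tree paths are standard queries. We preprocess every $T_b$ in this way.

For (a), it remains to find a vertex $b$ of least level on a given geodesic. The geodesic then consists of two paths in $T_b$.

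For every level and every rate $2^{-j}$, $0\le j\le O(\log n)$, draw $O(\log n)$ random subsets of that level. For each subset, multiply all lengths by a sufficiently large integer of size $O(n^2)$, and add to each edge the indices of its sampled ends. Build a distance oracle for these lengths. Geodesics are unchanged, and the low digits of a distance reveal the sum of the sampled indices on the geodesic.

With high probability, for every geodesic and every level occurring on it, some subset of that level meets it exactly once. That subset reveals a vertex. A candidate $b$ for the geodesic from $x$ to $y$ is verified by checking $d(x,b)+d(b,y)=d(x,y)$. This proves (a).

For (b), put $\chi=\chi_f+\chi_g$. Form the double cover in which an edge $uv$ joins $(u,i)$ to $(v,i+\chi(uv))$, for $i\in\{0,1\}$. For a vertex $z$, the answer is the distance from $(z,0)$ to $(z,1)$. For an edge $e=zz'$, it is $|e|$ plus the distance from $(z,0)$ to $(z',1+\chi(e))$.

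Choose leaves containing $f$, $g$, and the given vertex or edge. Together with the maximal pieces that have none of these leaves as a descendant, they cover $H^+$. There are $O(\log n)$ such pieces. The chosen leaves are handled explicitly. In every other piece $P$, the faces $f,g$ lie in holes $h,h'$, which are identified by parity queries on the hole boundaries.

Fix a representative face $f_h$ in each hole. For each pair of holes, precompute the cover of $P$ defined by $\chi_{f_h}+\chi_{f_{h'}}$. If $h=h'$, it is two copies of $P$. Otherwise it lies on the double cover of the sphere branched at two points, which is again a sphere. In both cases the lifts of $\partial P$ lie on $O(1)$ faces. Preprocessing all these dense distance graphs costs $\tilde O(n^{3/2})$.

The function $\chi+\chi_{f_h}+\chi_{f_{h'}}$ sums to zero on every cycle of $P$. The required cover is therefore the stored one, with the two sheets exchanged at certain vertices. Whether they are exchanged at $v$ is a parity query in a fixed spanning forest of $P$. We make this query for each $v\in\partial P$, glue the covers, and compute the distance. By (4) there are $\tilde O(\sqrt n)$ terminals. □

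### B. Construction of the Tree

An isometric cycle is a loop of $T_b$, where $b$ is a vertex of least level on it. This is because it contains all the geodesics from $b$ to its vertices.

**Lemma 7:** In $\tilde O(n^{3/2})$ operations we can examine, for all $b$, every short loop of $T_b$ that is a simple cycle $C$. For each we either certify that it is isometric, or find $x,y\in C$ such that $d(x,y)$ is less than their distance along $C$.

*Proof:* Group these cycles by the two edges they use at $b$. There are at most three groups. The cycles of a group separate the two faces beside a common edge, so their cotree edges lie on one path. In this order their discs are nested. Consequently, each vertex or edge lies on a consecutive run of the cycles.

Two cycles of a group share a path $Q$ through $b$, with ends $x,y$. Suppose $Q$ is not a geodesic. The other $x$–$y$ path of the longer cycle, with ties broken arbitrarily, is not a geodesic either. Indeed, the second cycle supplies a different path that is no longer. So $x,y$ is a suitable pair for the longer cycle, and we remove that cycle.

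Repeat this for consecutive cycles until every consecutive pair shares a geodesic. The number of comparisons is linear in the size of the group.

For each remaining cycle $C$, consider every vertex $v$ that is not on the preceding remaining cycle. In each direction from $v$, find the maximal path along $C$ of length at most $|C|/2$, and test whether it is a geodesic. A failed test gives a suitable pair.

If all tests succeed, $C$ is isometric. Pairs involving a tested vertex are covered by the tests, and all other pairs lie on the geodesic shared with the predecessor. Each vertex is tested at most once per group, at cost $\tilde O(1)$. The bound follows from (4). □

*Proof of the first part of Theorem 3:* The isometric cycles of a group form at most two chains under inclusion of their insides. Each edge lies on a consecutive run. So the sums of consecutive cycles in a chain have $O(|P(b)|)$ edges in total.

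The inside of a cut with $k$ edges is a union of $O(k)$ intervals in the preorder of $\Gamma$. We can thus describe each inside as its predecessor in the chain together with some intervals. The total number of intervals is $\tilde O(n^{3/2})$, and the sizes of the insides follow from these descriptions.

Process all insides in order of size, using a union–find structure on the faces. For each inside, unite its predecessor and its intervals, skipping consecutive positions joined before. By laminarity, the components united are precisely its children and its directly assigned faces. If the inside is already a processed component, identify the two copies of the cycle. This produces $\mathcal T$ and identifies each isometric loop with its link. □

### C. Testing a Node

The test computes pointers on the assumption that $t$ is realized, and then verifies them.

We use the following *update rule* for the short loops of one tree. Start with the face $f_\infty$. When offered a loop $L(e)$ of value 1 that does not enclose the current face, move to the face beside $e$ inside the loop.

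If the values come from a pretangle, Lemma 3 shows that the short loops of value 1 lie on the cotree path from $f_\infty$ to a pointer. They are all the short loops on that path. The current face therefore agrees with every loop offered so far. Once the innermost short loop of value 1 has been offered, it agrees with all short loops.

*Algorithm for Testing $t$:*

Step 1) Process the short loops of all trees $T_b$ together, in order of length. Maintain a face $B(b)$ for each tree by the update rule. Evaluate an elementary walk $W$ by

$$\varphi(W)=\langle B(b),W\rangle,\qquad b\text{ a vertex of least level on }W.\tag{5}$$

The value of the current loop is obtained as follows.

- If it is not a simple cycle, remove its doubled initial path and evaluate the remaining cycle by (5). Loops of tree edges have value 0.
- If it is an isometric cycle, orient it toward $t$.
- Otherwise use the geodesic between the pair from Lemma 7 to express it as a sum of two shorter closed walks. Evaluate both by (5) and add.

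Step 2) Process the vertices $z$ in order of level. Compute a face $A(z)$ by the update rule for the shortest path tree of $z$ in the whole of $H^+$. This tree is accessed only through Lemma 6, and its loops are evaluated by (5). Offer two kinds of loops:

- the short loops of the edges of $P(z)$;
- for each $s\in\partial P(z)$, the last short loop of value 1, if any, on the cotree path from $f_\infty$ to $A(s)$.

Step 3) Accept if both of the following conditions hold.

- For each edge $zz'$ of $H$, no short closed walk through that edge separates $A(z)$ from $A(z')$.
- For each link $C$ of $\mathcal T$ and one vertex $z\in C$, the face $A(z)$ is on the side of $C$ facing $t$.

*Proof of the second part of Theorem 3:* Suppose the test accepts. For a short cycle $C$, the value $\langle A(z),C\rangle$ is the same at every $z\in C$. This defines an orientation that agrees with $t$. It satisfies (Θ), because the three cycles of a theta share a branch vertex. By Lemma 4, $t$ is realized.

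Conversely, suppose a pretangle $\varphi$ realizes $t$. When Step 1 reaches a loop of length $\ell$, all shorter loops have been processed correctly, by induction. A walk lies in $H_b$ when $b$ has least level on it. Lemma 3(a) therefore shows that (5) is correct for walks shorter than $\ell$. Only such walks are evaluated, so the current loop receives its correct value. After Step 1, (5) is correct for all short elementary walks.

For Step 2, assume inductively that $A(s)$ is a pointer for every vertex $s$ of smaller level. If no short loop at $z$ has value 1, then $f_\infty$ is a pointer. Otherwise let $L(e)$ be the innermost such loop.

If $L(e)$ avoids $\partial P(z)$, it lies in $P(z)$ and is offered. If it passes through some $s\in\partial P(z)$, it encloses $A(s)$. It is then the last short loop of value 1 on the cotree path to $A(s)$, and is again offered. So $A(z)$ is a pointer, and Step 3 accepts.

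It remains to bound the cost. Step 1 and the first kind of loop in Step 2 cost $\tilde O(n^{3/2})$, by (4) and Lemma 6(a). Step 3 needs $O(n)$ queries from Lemma 6. By (4), Step 2 searches only $\tilde O(n)$ cotree paths. We show that each search costs $\tilde O(\sqrt n)$.

Sample the edges of $H^+$ independently at rate $\Theta(\log n/\sqrt n)$. There are polynomially many cotree paths. With high probability, the sample has size $\tilde O(\sqrt n)$ and meets every such path with at least $\sqrt n$ edges.

Given a path to search, use Lemma 6(a) to find the sampled edges whose loops separate its ends, and sort them by nesting. They divide the path into segments with $O(\sqrt n)$ edges. Since all faces are triangles, a segment can be traversed at cost $\tilde O(1)$ per edge.

By Lemma 3(a), a run of segments contains a short loop exactly when a short closed walk through $z$ separates its two end faces. This is one query of Lemma 6(b). Binary search followed by one traversal therefore finds the first short loop in or after any given segment.

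Along the path, the short loops of value 1 precede those of value 0. A second binary search and one more traversal find the last loop of value 1. The total cost is $\tilde O(\sqrt n)$.

If $t$ is not realized, these searches may return arbitrary results. They still stop within the same bound, and Step 3 rejects. □

## V. Conclusion

We have extended threshold clustering by an equivalent tree from pixels to tangles, for planar graphs with arbitrary nonnegative integer capacities. The extension keeps the closed contours, the nested solutions and the exact minimax optimality of the original method. It can also select boundaries that cost far more than isolating a pixel.

The isometric cycles of the dual provide a linear number of candidate tangles. Each can be tested through a table of pointers, and condensation reduces the work for all candidates to $\tilde O(n^{3/2})$ operations.

The algorithm is randomized, treats one threshold per run, and has not been implemented. Its proofs use planarity throughout. They cover images with a four-neighbor system, but not volume images.
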